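# Learnable Analysis by Reduction for Indexed and Higher-Order Pushdown Languages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strictly locally testable restarting automata (SLT-R-automata) model analyses by reduction that can be learnt from positive samples of reductions. They are known to accept all growing context-sensitive languages. We prove that, with nondeterminism and auxiliary symbols, they accept every output language of a composition of tree-walking or macro tree transducers. This covers the indexed languages, the multiple context-free languages, and the entire IO and OI hierarchies. The result extends to the closure of this family under intersection, non-erasing morphisms, and iterated shuffle. Our automata rewrite at most 27 symbols at a time, and their constraints only forbid letters. One algorithm learns all these languages from positive samples of the reductions of these automata. The samples show the auxiliary symbols, but they are neither marked nor sorted by instruction. As a by-product, all these languages can be recognized nondeterministically in time $O(n\log n)$ and linear space.

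## 1 Introduction

In analysis by reduction, a sentence is checked by shortening it, one local rewrite at a time, until a simple sentence remains. Restarting automata [14] formalize this process. Mráz, Otto, and Plátek [16] introduced the SLT-R-automata, which can be learnt from positive samples of reductions if a teacher sorts the samples by instruction and marks the rewritten factor. They proved that these automata accept all growing context-sensitive languages and also the copy language, which is not growing context-sensitive [4].

This leaves open how much of syntax the method can describe. Tree-adjoining, multiple context-free, indexed, and macro grammars all generate the copy language, so the inclusion above covers none of these formalisms. Their languages belong, together with the higher-order pushdown languages, to the family TTL of output languages of compositions of tree transducers. Inaba and Maneth [13] proved that these languages are context-sensitive. The best upper bounds that we know are those of Engelfriet, Inaba, and Maneth [7]: deterministic linear space, and nondeterministic polynomial time with linear space.

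On the side of restarting automata, Jurdziński and Otto [15] studied the more liberal shrinking automata, whose rewrites need not shorten the word. These are equivalent to finite-change automata [3], and so they accept the quasi-realtime languages [2]. We are not aware of an earlier proof that the indexed languages are accepted by restarting automata, even by shrinking ones with arbitrary regular constraints.

In this paper we show that nondeterministic SLT-R-automata with auxiliary symbols accept all of TTL. We may even close TTL under intersection, non-erasing morphisms, and iterated shuffle, the last of which expresses free interleaving of constituents. The automata can be chosen so that their reductions are learnable without sorting or marking by a teacher.

The difficulty is that a restarting automaton makes at most $n$ rewrites on a word of length $n$, whereas recording one input position of a transducer for each output symbol already takes about $n\log n$ bits. We show that a linear-time computation and a few tests of interleaving are enough. The proof uses the linear-bounded compositions of [7], and it adapts several familiar ideas: tape compression [2], Turing machines that may sort [11], reachability through hubs [5], and the reduction of a problem on trees to tiny instances [8].

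## 2 Definitions and notations

The empty word is $\lambda$, and logarithms are binary. Trees are rooted and ordered, and they are written in bracket notation. A node counts as its own ancestor, and lca means lowest common ancestor.

**Definition 1** ([16]). A *restarting automaton* $M=(\Sigma,\Gamma,I)$ has an input alphabet $\Sigma$, a working alphabet $\Gamma\supseteq\Sigma$, and a finite set $I$ of meta-instructions.

- A *rewriting meta-instruction* $(E_l,x\to y,E_r)$, with regular constraints $E_l,E_r$ and $|x|>|y|$, allows the reductions $u_1xu_2\vdash u_1yu_2$ for $u_1\in E_l$ and $u_2\in E_r$.
- An *accepting meta-instruction* $(E,\mathsf{Accept})$ puts the words of the regular language $E$ into the set $S(M)$ of *simple forms*.

The language $L(M)$ consists of the words over $\Sigma$ that can be reduced to a simple form.

A language is *strictly $k$-testable* if, for words of length at least $k$, membership is defined by three sets of permitted prefixes, suffixes, and inner factors of length $k$. An automaton belongs to $k$-SLT-R if all its languages $E_l,E_r,E$ are strictly $k$-testable and always $|x|\le k$.

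**Definition 2.** A restarting automaton is *alphabetic of width $k$* if its simple forms are shorter than $k$ and its rewriting meta-instructions have the form $(\Delta_l^*,x\to y,\Delta_r^*)$, where $\Delta_l,\Delta_r\subseteq\Gamma$ and $k\ge|x|>|y|\ge1$.

Such an automaton belongs to $k$-SLT-R.

A *tree-walking transducer* [7] is a nondeterministic finite-state device that starts at the root of a ranked input tree. Whether a rule applies depends on the state and on a regular (that is, MSO-definable) property of the current node. A *move rule* changes the state and moves to the parent, moves to a child, or stays. An *output rule* produces an output node of some rank $r$ and starts $r$ copies at the current node, in states $q_1,\dots,q_r$, which produce its subtrees. Output rules that also move can be brought into this form with extra states.

**Definition 3.** TTL is the family of word languages which, with words written as monadic trees, are images of regular tree languages under compositions of tree-walking transducers. $\mathsf{TTL}^+$ is its closure under union, intersection, concatenation, non-erasing morphisms, inverse morphisms, and iterated shuffle. The *iterated shuffle* of $L$ consists of all interleavings of finitely many words of $L$.

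**Fact 4** ([7]).

1. TTL contains the yields of the images of regular tree languages under compositions of macro tree transducers. In particular, it contains the IO and OI hierarchies.
2. Every composition $\tau$ of tree-walking translations can be written as a composition of tree-walking translations $\tau_1,\dots,\tau_k$ with the following property, for some constant $c$. For each $(t_0,t_k)\in\tau$ there are trees $t_1,\dots,t_{k-1}$ of size at most $c|t_k|$ such that $(t_{i-1},t_i)\in\tau_i$ for all $i$.

The OI hierarchy consists of the languages of higher-order pushdown automata [6], and it includes the indexed languages [1]. The multiple context-free languages are in TTL by [19].

Our constructions pass through the following model. A *record* is a nonempty word, and a *thread* is a nonempty sequence of records. A *shuffle test* $(T_1,\dots,T_m;T)$ consists of threads. It is *true* if the *target* $T$ is an interleaving of $T_1,\dots,T_m$, where records are not split.

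**Definition 5.** A *verifier* is a nondeterministic multitape Turing machine that writes a list of shuffle tests on a special tape. A run is *successful* if it accepts and all its tests are true. Its *load* is the number of records in its tests. A language $L$ is *verifiable* if for every $\varepsilon>0$ there is a verifier such that

- no word outside $L$ has a successful run, and
- every $w\in L$ has a successful run with $O(|w|+1)$ steps and load at most $\varepsilon|w|$.

The constant in the time bound may depend on $\varepsilon$. It suffices to obtain the bounds for long words, as the finite control can decide the others. For subroutines, too, we require soundness for all successful runs, but resource bounds only for the intended guesses.

A verifier can *sort* a list of records in linear time. It guesses the sorted list, compares neighbours, and writes a test in which each original record is a thread. The load is twice the number of records. Without any load, it can simulate $T$ steps of a random access machine with words of $O(\log N)$ bits in time $T(\log TN)^{O(1)}$, by guessing the memory accesses and checking them with merge sort [12].

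**Lemma 1.** *For every $\varepsilon>0$, a verifier can turn a list of records of total length $\ell$ into the list of its distinct records with their multiplicities in binary, in time $O(\ell+1)$ and with load at most $\varepsilon\ell$.*

**Proof:** Each of the finitely many records shorter than $2/\varepsilon$ is counted in a separate pass. At most $\varepsilon\ell/2$ entries remain. They are sorted, and equal neighbours are counted. A binary counter needs amortized constant time per increment. □

## 3 Learning from unmarked reductions

Let $D(M)$ consist of all pairs $(u,v)$ such that $u\vdash v$ occurs in an accepting analysis of an input word of $M$, and of all simple forms that end such analyses. A *positive presentation* lists the elements of $D(M)$ in any order, possibly with repetitions [10]. The following learner LR, a variant of the usual learner for local languages [9], knows only $\Sigma$.

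**Input:** a positive presentation of $D(M)$.
**Output:** a sequence of alphabetic restarting automata.
**Procedure:** Start without meta-instructions, and treat each sample as follows.

- If the sample is a word, add it to the simple forms.
- If it is a pair $(u,v)$, write $u=u_1xu_2$ and $v=u_1yu_2$, where $u_1$ is the longest common prefix and $u_2$ the longest common suffix. Create $(\emptyset^*,x\to y,\emptyset^*)$ if there is no meta-instruction for $x\to y$ yet. Add the letters of $u_1$ to its left alphabet and those of $u_2$ to its right alphabet.

Output the current automaton after each sample.

Call an alphabetic automaton *transparent* if $x$ and $y$ always differ both in their first and in their last letters, and no two meta-instructions have the same rule $x\to y$.

**Theorem 1.** *Every alphabetic automaton has an equivalent transparent one of the same width. If $M=(\Sigma,\Gamma,I)$ is transparent, then LR converges on every positive presentation of $D(M)$ to an automaton accepting $L(M)$. Each conjecture accepts a subset of $L(M)$, each update takes polynomial time, and the conjecture changes at most $|I|(2|\Gamma|+1)+|S(M)|$ times.*

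**Proof:** Given an alphabetic automaton $(\Sigma,\Gamma,I)$, let $\Gamma'=\Sigma\cup(\Gamma\times\{0,1,2\}\times I)$, and let $\pi$ be the projection to $\Gamma$. For each $i=(\Delta_l^*,x\to y,\Delta_r^*)$ and each $x'\in\pi^{-1}(x)$, choose $r\in\{0,1,2\}$ that occurs neither in the first nor in the last letter of $x'$. Let $y'$ be $y$ with each letter $a$ replaced by $(a,r,i)$, and take the meta-instruction
$$(\pi^{-1}(\Delta_l)^*,\ x'\to y',\ \pi^{-1}(\Delta_r)^*).$$
The new simple forms are the preimages of the old ones. The result is transparent. It is equivalent, since $\pi$ maps reductions to reductions and every reduction can be lifted.

If $M$ is transparent, the factorization computed by LR is the one used by $M$, and it determines the meta-instruction. Hence all reductions and simple forms of a conjecture are also those of $M$. Each change adds a rule, a letter of a constraint, or a simple form, which gives the bound. The last conjecture admits all of $D(M)$, so it accepts all of $L(M)$. □

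## 4 Simulation of verifiers by SLT-R-automata

**Theorem 2.** *Every verifiable language is accepted by an alphabetic restarting automaton of width 27.*

**Proof:** Take a verifier $V$ for $L$ with $\varepsilon=1/30$. We may assume that $V$ reads its input once, up to an end marker, that it works with pushdowns only, and that it ends with the list of its tests on a pushdown, in reading order. Let $e$ be a large constant.

*A cell machine.* An input of length $n\ge14$ is cut into $m$ blocks of lengths between 14 and 27. Each block gives a *cell* with two fields. The input field holds the block, and it is first *unread* and then *read*. The storage field is first *free*, then *live*, and then *used*. A live field holds a tag and a *chunk* of at most $e$ symbols. A cell is *finished* when it is read and used, which takes exactly three changes.

A finite nondeterministic control issues *commands*. A command specifies the content of a cell and a new content, in which one field has advanced by one stage. It may forbid certain contents anywhere to the left and certain contents anywhere to the right, and it may prescribe the content of the left neighbour. It is executed on any one cell that fits. If there is none, the computation fails. Thus the control reads a cell by guessing its content. It simulates $V$ as follows.

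- Input is taken from the leftmost unread cell. The end marker is supplied after a cell has been read under the condition that there is no cell to its right.
- Up to $2e$ top symbols of each pushdown are kept in the control. When this buffer is full, its lower half goes to the leftmost free cell, tagged with the name of the pushdown. When it is empty, it is refilled from the rightmost live cell with that tag, which becomes used.
- When $V$ has accepted, its tests are checked one by one. Each record is cut into chunks of length $e$, except for a possibly shorter last chunk. Its first and last chunks are flagged as such. The chunks of $T_1,\dots,T_m$ are written into consecutive free cells with the tag *pool*, and the beginning of each thread is indicated. Then, for each chunk of the target, the control uses up a live pool cell that holds the same chunk with the same flags, and that begins a thread or has a used left neighbour. For the last chunk it also requires that no other pool cell be live.

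Because of the flags, a record of a thread that has been begun must be completed before another one is begun. So the third procedure can succeed exactly for true tests. Afterwards the control is in an accepting state, in which it may advance storage fields freely until all cells are finished.

At least $e$ steps pass between two transfers for the same pushdown. For $w\in L$, the simulation therefore needs at most $Cn/e+n/30$ storage fields, where $C$ depends only on $V$. This is at most $\lfloor n/14\rfloor$ if $e$ and $n$ are large. The finitely many remaining words are decided by the control alone. Consequently, the control accepts only words of $L$, and each word of $L$ with $n\ge14$ has an accepting computation with $m=\lfloor n/14\rfloor$ cells and exactly $3m$ commands.

*The restarting automaton.* A cell is represented by a word $a\circ^f$ with $f\le12$. The auxiliary letter $a$ records $f$, the content of the cell, possibly a *mark*, and possibly the *token*. The token holds the state of the control, a *phase*, and a counter up to three.

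Initially, any factor of 14 to 27 input letters may be rewritten into a fresh cell $a\circ^{12}$. A second version of this meta-instruction has the left constraint $\{\lambda\}=\emptyset^*$ and forbids input letters on its right. It also creates the token, in the phase *idle*. All the following meta-instructions forbid input letters.

1. If the phase is idle and no cell is marked, the token performs a transition of the control and takes the issued command as its phase.
2. If the phase is a command and no cell is marked, a cell that fits executes the command and becomes marked.
3. If the phase is a command, the token may become idle. This completes a *round*. After the third round in a cell, the same rewrite passes the token to the next cell. If there is no next cell, the control must be accepting, and the phase becomes *final*.
4. If the phase is idle or final, a marked cell may lose its mark.
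5. A finished unmarked cell directly to the left of the cell with a final token may be deleted, in a rewrite of these two cells.

Each of the steps 1–4 deletes one symbol $\circ$, from the cell holding the token in steps 1 and 3, and from the changed cell in steps 2 and 4. The simple forms are the words of $L$ shorter than 14 and the single letters that represent a finished unmarked cell with a final token.

In an accepting analysis, exactly one token is present whenever steps 1–5 are applied. Its phase can therefore be tested by forbidding all tokens with other phases. All other conditions also just forbid letters, or they concern the one or two cells being rewritten. So the automaton is alphabetic of width 27.

A computation with $3m$ commands is simulated by repeating steps 1–4 and then applying step 5. Each cell pays three times for each of the steps 1–4, which uses up its twelve symbols $\circ$.

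Conversely, an accepting analysis has exactly $3m$ rounds. Each round contains at most one step 2, since a mark cannot be removed while the phase is a command. All cells must become finished, which requires $3m$ steps 2. Hence every command is executed exactly once, and the analysis describes an accepting computation of the cell machine. □

## 5 Verification of tree transductions

We first isolate the combinatorial problem. A *signature* consists of a finite set of colours, a finite set $Q$ of states, and a bound on the degrees of trees.

**Definition 6.** A *host* is a tree $s$ with at least two nodes. Its labels specify a set of permitted colours for each node, and a directed graph $G(s)$ on the *configurations* $(a,q)$, where $a$ is a node and $q\in Q$. Arcs only join configurations at equal or adjacent nodes. A *guest* is a tree $t$ whose vertices carry colours and whose edges carry pairs of states.

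An *embedding* is a map $f$ from the vertices of $t$ to the nodes of $s$, not necessarily injective, such that

- the colour of each vertex $v$ is permitted at $f(v)$, and
- for each edge $(p,q)$ from a vertex $v$ to a child $v'$, there is a possibly empty walk in $G(s)$ from $(f(v),p)$ to $(f(v'),q)$.

The *instance* $(s,t)$ has size $|s|+|t|$. It is *positive* if an embedding exists.

By enlarging the signature we may assume a *neutral* colour, which is permitted everywhere, and a state $*$ in which every node reaches every other. Several guests can then be *joined* into one by a path of neutral vertices and edges $(*,*)$. An edge $(p,q)$ is *subdivided* by replacing it with edges $(p,r)$ and $(r,q)$ and a neutral vertex between them. An embedding of a subdivision restricts to an embedding of the guest. A *pin* prescribes the image of a vertex. Pins to a bounded number of nodes can be expressed by additional colours.

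To *cut* a tree at a set $U$ containing the root, we put two edges into the same *piece* if they are connected through nodes outside $U$. The nodes of $U$ in a piece are its *ends*. They are its root and some of its leaves. For trees of bounded degree, the pieces and the tree describing their incidences with $U$ can be written in linear time. To do so, keep the text of the unfinished pieces on a pushdown, and output a piece when the traversal leaves it.

**Lemma 2.** *For every tree $t$ and every $m\ge1$, there is a set $U$ of $O(1+|t|/m)$ nodes that contains the root, is closed under lca, and leaves no component of more than $m$ nodes when it is removed. Each piece then has at most two ends and at most $m+2$ nodes.*

**Proof:** Proceed bottom-up. Whenever the remaining subtree of a node has more than $m$ nodes, select the node and remove this subtree. Then add the root and close under lca, which at most doubles the set. If a piece had two lower ends, their lca would be a node of the piece outside $U$. □

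The next lemma delivers records to the nodes of a tree without attaching full addresses to them. Let $H$ be a tree of depth $O(\log N)$. Let $F$ be a tree in which each vertex has a record and each edge $e$ has a number $j(e)$, bounded by the depth of $H$. Both trees have size $O(N)$ and arbitrary degrees. A *placement* maps the vertices of $F$ to nodes of $H$ so that, for each edge $e$, the images of its endpoints have a common ancestor of depth $j(e)$.

**Lemma 3.** *Given $H$ and $F$, a verifier can produce a list of records for each node of $H$, in preorder, with the following properties.*

1. *In every successful run, there is a placement such that each list consists of the records placed at its node.*
2. *Every placement is obtained in this way by a successful run with load $O(|F|)$ and time $O(\ell+|F|\log\log N+|H|\log N)$, where $\ell$ is the total length of the records.*

**Proof:** We first make $F$ binary. If a vertex $v$ has more than two children, insert a new vertex $z$ with a dummy record between $v$ and two of them. Their edges keep their numbers $j_1,j_2$, and the edge between $v$ and $z$ gets $\max(j_1,j_2)$. Repeat this as long as necessary. A placement extends to the new tree by placing $z$ with $v$, and every placement of the new tree restricts to one of the old tree. The dummy records are deleted at the end.

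By Lemma 2, we can remove $O(1+|F|/\log N)$ edges so that all components have $O(\log N)$ vertices. The verifier guesses these edges. For each of them it guesses a *name*, that is, the preorder number of a node of $H$. It keeps a copy of the edge, with this name, as a loose edge in each of the two components concerned.

Each component has the following *events*. A vertex gives a *visit*, which contains its record. An edge $e$ gives an *opening* and a *closing* record, which both contain $j(e)$. For a loose edge, the opening record also contains the name. The verifier guesses a time stamp of $O(\log\log N)$ bits for each event. It checks that each visit lies strictly between the opening and the closing of every incident edge. It then sorts the events of the component by their stamps and erases the stamps. The result is the thread of the component.

The target is written during a depth-first traversal of $H$. At a node $h$ of depth $j$, the verifier writes, in this order:

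- some number $m_h$ of opening records with number $j$, each with or without the name of $h$;
- a guessed list of visits, which gives the output for $h$;
- the text for the children of $h$;
- exactly $m_h$ closing records with number $j$.

It tests whether the target is an interleaving of the threads.

Suppose that all tests are true, and fix an interleaving. It assigns each vertex of $F$ to a node of $H$. For fixed $j$, the opening and closing records with number $j$ occur in consecutive groups, one for each node $h$ of depth $j$. This group consists of $m_h$ openings followed by $m_h$ closings. Every edge is opened before it is closed. By induction on the groups, every edge is therefore opened and closed in the same group, and the visits in between belong to descendants of that node. Both copies of a removed edge belong to the group of the named node. So we have a placement.

Conversely, given a placement, let each edge be opened and closed at the common ancestor of depth $j(e)$. Order all events along the traversal, and use their ranks within the components as stamps. Then all tests are true.

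There are $O(|F|)$ events. Stamps and numbers cost $O(\log\log N)$ steps per event, and they are compared along the edges with a pushdown. Names cost $O(|F|+|H|\log N)$ steps in total. □

We can now replace an instance by much smaller ones.

**Lemma 4.** *For every signature there are a second signature and a constant $c$ such that, for every $\varepsilon>0$, some verifier transforms each instance of sufficiently large size $N$ into a list of instances of the second signature, with the following properties.*

1. *If a run is successful and all instances produced are positive, then the given instance is positive.*
2. *If the given instance is positive, then some successful run with $O(N)$ steps and load at most $\varepsilon N$ produces only positive instances. Each has size at most $(\log N)^c$, and their total size is at most $cN$.*

**Proof:** Let $(s,t)$ be the instance. Put
$$K=\lceil\log\log N\rceil,\qquad R=\lceil\log N\rceil^{c_0},$$
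where $c_0$ will be fixed in Step 5. No other exponent of $\log N$ in Steps 1–5 depends on $c_0$. We give $t$ a new neutral root with an edge $(*,*)$, so that an embedding, if there is one, can map the root of $t$ to the root of $s$.

*Step 1: The hierarchy.* The verifier guesses a set $B$ of nodes of $s$ as in Lemma 2, with $m=R$. We call these nodes *borders* and the pieces *regions*. It checks that the root is a border and that each region has at most two borders. Joining the two borders of each region that has two makes $B$ a tree.

The verifier computes the centroid decomposition of this tree. Its root is a node whose removal leaves components of at most half the size, and its subtrees are the decompositions of these components. Adjacent borders are comparable in it. Each region is attached as a leaf below the deepest of its borders. The resulting tree $H$ has the following standard properties.

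- (H1) It has $O(N/R)$ nodes and depth at most $\log N+2$.
- (H2) The borders of a region are ancestors of the region in $H$.
- (H3) For $a,b\in B$, their lca in $H$ lies on the path from $a$ to $b$ in $s$.

Computing $H$ takes $|H|(\log N)^{O(1)}$ steps. The regions are sorted into the preorder of $H$, with load $O(|H|)$.

*Step 2: Anchors.* This step describes the intended guesses. Fix an embedding $f$ that maps root to root, and fix a walk for each edge. Let $\hat t$ be obtained by subdividing each edge at all inner configurations of its walk. Then $f$ extends to $\hat t$ and maps adjacent vertices to equal or adjacent nodes. A *border vertex* is a vertex of $\hat t$ that is mapped into $B$.

Apply Lemma 2 to $t$ with $m=K$. Each piece with two ends gives a *spine*, the path between these ends in $\hat t$. There are $O(N/K)$ spines, and their union with the root is the *trunk*. Each subtree hanging off the trunk contains at most $K$ vertices of $t$.

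The root is an *anchor*. On each spine that contains border vertices, we choose up to three anchors: the first border vertex $x$, the last one $y$, and a vertex $z$ between them that is mapped to the lca of $f(x)$ and $f(y)$ in $H$. The vertex $z$ exists by (H3), and it may equal $x$ or $y$. Cut $\hat t$ at the anchors, and call the pieces *segments*. There are $O(N/K)$ anchors and segments.

A segment is *short* if it has no trunk edge, or if its trunk edges form the path from $x$ to $z$ or from $z$ to $y$ on some spine. It then contains at most $K+2$ vertices of $t$ and at most two anchors, whose images are comparable in $H$.

All other segments are *local*. A border vertex on the trunk that is not an anchor lies strictly between $x$ and $y$ on its spine, and hence inside a short segment. A trunk edge between two anchors also lies in a short segment. So, in a local segment, the trunk vertices other than anchors form a nonempty connected set without border vertices. This set is mapped into a single region $\mu$, and the anchors of the segment are mapped to borders of $\mu$.

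The subtrees hanging off this set may leave $\mu$. Their topmost border vertices are called *exits*, and they too are mapped to borders of $\mu$. Cutting the segment at its exits yields a *core*, which is embedded in $\mu$ with all its walks, and *twigs*, which lie below the exits.

Let $t^+$ be the subdivision of $t$ that retains, of the new vertices of $\hat t$, only the anchors and exits. It has size $O(N)$. In $t^+$, short segments and twigs have at most $K+4$ vertices.

*Step 3: Routing.* The verifier guesses $t^+$, its anchors, and for each anchor a number, intended to be the depth of its image in $H$. It cuts $t^+$ at the anchors. Let $F$ be the incidence tree of anchors and segments. The record of a segment is its text, including the numbers of its anchors. Anchors have dummy records, which are deleted afterwards. Each edge of $F$ has the number of its anchor.

Now Lemma 3 is applied. The intended placement puts each anchor at its image, each short segment at the deepest image of its anchors, and each local segment at its region. This is a placement by (H2). As $|F|=O(N/K)$, the time is $O(N)$ and the load is $O(N/K)$.

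In a segment delivered to a node $h$, we read the number $j$ of an anchor as a pin to the ancestor of $h$ of depth $j$. If $h$ is a region, the verifier checks, by comparing depths, that these ancestors are borders of $h$. By the definition of a placement, all segments containing an anchor pin it to the same border. It therefore remains to verify that every segment has an embedding that respects its pins.

*Step 4: Removing repetitions.* A *job* of a region $\mu$ is a guest, with pins to borders of $\mu$, that has to be embedded in $\mu$. In each segment delivered to $\mu$, the verifier guesses the exits, each with one bit that pins it to a border of $\mu$. It cuts there and makes the core a job of $\mu$.

The twigs at the regions and the segments delivered to borders are called *short trees*. Their total length is $O(N)$. Using Lemma 1 separately at each node of $H$, the verifier removes repeated short trees, with total load at most $\varepsilon N/2$. This is sound because embeddings need not be injective. A short tree at a given node is described by $O(K)$ bits, including its pins. Hence at most $|H|(\log N)^{c_1}$ short trees remain, where $c_1$ depends only on the signature.

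*Step 5: The short trees.* For the remaining short trees, explicit names are affordable. For each of them, the verifier guesses a subdivision and pins some further vertices to named borders. It checks that all pinned vertices have permitted colours, and it cuts at these vertices. Each piece must either become a job of a named region, with pins to borders of that region only, or be a single edge between two pinned vertices. Such an edge is a *query*: it asks for a walk in $G(s)$ between two given configurations at borders.

Suitable guesses exist. Subdivide each edge at the first and last visit of its walk to $B$, and pin all vertices that are mapped into $B$. Then each piece other than a query is embedded in one region.

To answer the queries, the verifier guesses for each region a set of *shortcuts*, which are pairs of configurations at its borders. Each shortcut becomes a job with one edge, which confirms that the region contains a corresponding walk. The shortcuts form a graph $G'$ of bounded degree on $B\times Q$. Every walk between borders splits into walks within regions. So, if all valid shortcuts are guessed, the queries can be answered in $G'$.

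For each $b\in B$ and $q\in Q$, search $G'$ forwards and backwards from $(b,q)$, using only descendants of $b$ in $H$. These searches take $O(|H|\log N)$ steps of a random access machine in total. A walk in $G'$ stays among the descendants of the highest border that it visits. Thus a query holds in $G'$ exactly if, for some common ancestor $b$ of its two borders and some $q$, its source is found backwards and its destination forwards from $(b,q)$. The verifier checks this for every query.

The whole step, including the ordering of the new jobs by regions, takes $|H|(\log N)^{c_1+O(1)}$ time and no load. We fix $c_0$ so large that this bound and the time for computing $H$ are $O(N)$.

*Step 6: Output.* For each region $\mu$, the verifier joins its jobs into one guest and expresses their pins by colours. These guests have total size $O(N)$. It guesses a cut of each guest as in Lemma 2, with $m=R$, and an image in $\mu$ for each cut vertex. It outputs each piece with its own copy of $\mu$, and pins its at most two ends by further colours.

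There are $O(|H|+N/R)=O(N/R)$ such instances. Each has size at most $2R+4$ and is written in time $O(R)$. These size bounds do not depend on $\varepsilon$. The total load is $O(N/K)+O(|H|)+\varepsilon N/2$, which is at most $\varepsilon N$ for large $N$. With the intended guesses all instances are positive, which proves (2).

For (1), suppose that the run is successful and that all its instances are positive. Their embeddings agree on the cut vertices, so all jobs have embeddings. Hence all shortcuts and queries are valid, and all short trees have embeddings that respect their pins. The same then holds for all segments. By Step 3 these embeddings agree on the anchors, so they form an embedding of $t^+$, and thus of $t$. □

**Theorem 3.** *For every signature, the set of positive instances is verifiable.*

**Proof:** Apply Lemma 4 to an instance of size $N$, and apply it again to every resulting instance that is large enough for the lemma. This gives instances of total size $O(N)$, each of size $(\log\log N)^{O(1)}$. Remove repetitions by Lemma 1. Only $2^{(\log\log N)^{O(1)}}$ instances remain, and all of them can be decided by exhaustive search in $2^{(\log\log N)^{O(1)}}=o(N)$ steps. The total time is $O(N)$. The load is at most $C\varepsilon N$, with $C$ independent of $\varepsilon$. □

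**Theorem 4.** *Every language in* TTL *is verifiable.*

**Proof:** We first verify the pairs $(s,t)$ in the translation of one tree-walking transducer. Label each node of $s$ with the set of rules whose node tests hold there. The correctly labelled trees form a regular tree language, so the labels can be guessed and checked in linear time with a pushdown. The colours permitted at a node are its applicable output rules, and the arcs of $G(s)$ are given by the move rules. If necessary, add a leaf without colours and arcs to obtain a host.

Colour each vertex of $t$ with a guessed output rule that produces its label. Label the edge to its $i$-th child with $(q_i,q)$, where $q_i$ is the $i$-th state started by that rule, and $q$ is the state in which the rule of the child applies. Finally, add a new root whose colour is permitted only at the root of $s$. Its edge is labelled with an initial state and the state of the rule at the old root. The pair $(s,t)$ belongs to the translation exactly if some such guest has an embedding. So Theorem 3 applies.

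Now let $L\in\mathsf{TTL}$. A transducer that stays on a one-node tree $t_0$ can generate any given regular tree language. Hence $L$ is the image of $t_0$ under a composition of tree-walking transducers. Given a word $t_k$, guess the intermediate trees of linear size provided by Fact 4, and verify the $k$ pairs $(t_{i-1},t_i)$. □

## 6 Verification of shuffles

Let SH be the language of all words $w_1\#\cdots\#w_m\$w$, over a fixed alphabet, such that $w$ is an interleaving of the nonempty words $w_1,\dots,w_m$. This problem is NP-complete in general [18]. A single test with one record per letter verifies it, but its load is too large.

**Theorem 5.** SH *is verifiable.*

**Proof:** It suffices to prove the statement of Lemma 4 for instances of SH, since the proof of Theorem 3 then applies unchanged. The verifier first checks that $N=|w|=\sum_i|w_i|$. Define $K$ and $R$ as before. Divide $w$ into $r$ *regions* of length $R$, the last one possibly shorter, with *borders* $0,\dots,r$. Build $H$ from this path of borders as in Step 1. The borders that descend from a given border in $H$ form an interval.

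To describe the intended guesses, fix an interleaving. In each $w_i$ of length at least $K$, insert the borders $0,\dots,r$ at the positions where they are passed. Divide the resulting word into stretches of at most $K$ letters, with $O(N/K)$ stretches in total. In each stretch that contains borders, choose as anchors the first one, the last one, and their lca in $H$. In particular, $0$ and $r$ are anchors. The word between two consecutive anchors is a *segment*. Either it has at most $K$ letters and its anchors are comparable in $H$, or its anchors are the two borders of a region.

The verifier guesses the segments and the depths of their anchors, and it routes the segments as in Step 3. The incidence paths of the different words are joined into one tree by edges with number $0$, which impose no condition.

A segment delivered to a region must be pinned to the left and the right border of this region, in this order, and it is *sent* to the region. A segment $u$ delivered to a border gives a *task* $(u,a,b)$, where $a$ and $b$ are its pins and the verifier requires $a<b$. The task is to distribute $u$ over the regions between $a$ and $b$. Each $w_i$ shorter than $K$ gives the task $(w_i,0,r)$.

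By Lemma 1, the verifier obtains the distinct tasks with their multiplicities, with load at most $\varepsilon N/2$. There are $|H|(\log N)^{O(1)}$ of them. Tasks from segments are grouped according to $u$, the higher pin $h$ in $H$, and whether $h$ is the left or the right pin. The *range* of such a group is the interval of borders descending from $h$. The other tasks are grouped according to their word, with range $0,\dots,r$. All ranges together have size $|H|(\log N)^{O(1)}$.

For a group with word $u$, consider the acyclic graph with vertices $(x,i)$, where $x$ is in the range and $0\le i\le|u|$. Its arcs are
$$(x,i)\to(x+1,i')\qquad\text{for } i\le i'.$$
A path from $(a,0)$ to $(b,|u|)$ is precisely a distribution of $u$ over the regions between $a$ and $b$. The verifier guesses and checks a nonnegative integer flow in which each task, counted with multiplicity, supplies one unit at $(a,0)$ and demands one unit at $(b,|u|)$. All tasks of a group have the same source or the same sink. Hence such a flow decomposes into one path for each task. Conversely, any choice of paths gives a flow.

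For an arc with $i<i'$ and flow $\varphi$, the verifier sends $\varphi$ copies of the factor of $u$ at positions $i+1,\dots,i'$ to the region between $x$ and $x+1$. Writing the copies takes $O(N)$ steps. The remaining work on tasks takes $|H|(\log N)^{O(1)}$ steps, which is $O(N)$ for a suitable $c_0$.

For each region, the verifier outputs the instance that consists of the nonempty words sent to it and its factor of $w$. With the intended guesses, these instances are positive, they have size $O(R)$ each and $O(N)$ in total, and the load is at most $\varepsilon N$ for large $N$. Conversely, in any successful run each $w_i$ is split into factors that are sent to regions in strictly increasing order. So interleavings for the individual regions concatenate to an interleaving that yields $w$. □

## 7 Position of the class of SLT-R-languages

**Theorem 6.** *Let $L\in\mathsf{TTL}^+$. For example, $L$ may be an indexed language, a multiple context-free language, or any language of the IO or OI hierarchy.*

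1. *$L$ is accepted by a nondeterministic alphabetic restarting automaton $M$ of width 27 with auxiliary symbols. In particular,*
$$\mathsf{TTL}\subseteq\mathsf{TTL}^+\subseteq\mathcal L(27\text{-}\mathsf{SLT\text{-}R}).$$
2. *$M$ can be chosen so that LR learns an automaton for $L$ in the limit from every positive presentation of $D(M)$, within the bounds of Theorem 1.*
3. *$L$ is accepted by a nondeterministic multitape Turing machine in time $O(n\log n)$ and, simultaneously, space $O(n)$.*

**Proof:** The verifiable languages are closed under the operations of Definition 3. For union and intersection, run one or both verifiers. For concatenation and non-erasing morphisms, guess a factorization or a preimage. For an inverse morphism, compute the image. For the iterated shuffle of a language $L'$, guess nonempty words $w_1,\dots,w_m$, verify each of them for $L'$, and apply Theorem 5. In all cases the words passed to the verifiers have total length $O(n)$, independently of $\varepsilon$. By Theorem 4, $L$ is therefore verifiable. Claims (1) and (2) follow from Theorems 2 and 1.

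For (3), run a verifier for $L$ for $O(n)$ steps. Flagging the first and the last letter of each record turns its tests into instances of SH of total length $O(n)$. Now proceed in rounds. In each instance whose target has at least two letters, split the target into halves, guess a split of each word into a prefix and a suffix, and discard empty words. This gives two instances, and the original one is positive exactly if both are positive for some guess. Each round takes linear time and space. After $O(\log n)$ rounds all targets are single letters, and the instances are checked directly. □

## 8 Conclusions

Restricting analysis by reduction to constraints that are learnable from positive data excludes no language of TTL. We end with the limits of this result and two questions.

1. Auxiliary symbols are necessary, already for context-free languages [14, 16]. The learner sees these symbols, and it receives the reductions of the automaton constructed here. Nothing is claimed about learning from sentences alone or about the linguistic naturalness of these reductions.
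2. Restarting automata accept only context-sensitive languages. According to the recent preprint [20], unsafe higher-order recursion schemes can generate languages that are not context-sensitive. So Theorem 6 cannot be extended from the OI hierarchy to all higher-order grammars.
3. Some indexed languages are NP-complete [17]. Unless P = NP, efficient learning of these automata is therefore not accompanied by efficient deterministic parsing.
4. We do not know whether every SLT-R-language is verifiable. We also leave open whether the same inclusion holds for automata that have no right constraints.
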